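# The Worst-Case Sensor Gain Margin of Linear Coordinated Output Regulation: Heterogeneous Pendulum Agents under Switching Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, for a family of heterogeneous agents, how accurate the relative measurements must be for linear coordinated output regulation to be possible. The $n$ agents are linearized inverted pendulums that differ only in a nonminimum-phase zero. The zero lies in a fixed interval of arbitrarily small positive length. Each agent measures only its output relative to its neighbors, with a relative gain error of at most $\delta$ that may vary arbitrarily fast. The topology switches with a fixed dwell time among connected undirected graphs with unit weights. The controller is linear, finite-dimensional, and time-invariant between switches. We show that, in the worst case over such networks, the largest tolerable $\delta$ is $n^{-3+(3\gamma+o(1))/\log\log n}$, where $\gamma$ is an explicit function of the interval. The impossibility part covers centralized controllers of any order that know the active graph, and a distributed controller with scalar messages attains the bound. Both heterogeneity and switching are needed for this loss. For identical agents the margin is of order $1/\log n$. On a fixed graph it is $n^{-3\omega+o(1)}$, where $\omega<1$ is a harmonic measure that tends to zero with the length of the interval.

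**Keywords:** Heterogeneous agents; Coordinated output regulation; Switching topology; Gain margin; Fundamental limitations

## 1 Introduction

Many coordination tasks have to be carried out by agents that sense their outputs only relative to those of their neighbors. When the agents are unstable, even the stability of each individual agent then rests on the network. A standard solution is to let the agents exchange estimates and to compare each relative measurement with the same weighted combination of estimates.

Observers of this kind are proposed for identical linear agents in [1]. The authors of [2] treat heterogeneous agents on a fixed graph by means of a high-gain design. Meng, Yang, Dimarogonas and Johansson [3] extend this approach to coordinated output regulation under switching topologies. Their agents may be exponentially unstable and nonminimum phase, and any positive dwell time is allowed if the graph is connected for a large enough fraction of the time. Recent work on exponentially unstable dynamics weakens the connectivity requirements [4,5]. The design in [3] relies on the measurements and the estimates being combined with exactly the same weights. Since the former come from sensors and the latter from a communication channel, it is natural to ask how far this requirement can be relaxed.

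Uncertain weights are studied for single-integrator consensus in [6], where the tolerance is related to effective resistance, and for single and double integrators on digraphs in [7]. The authors of [8] show that high-order consensus with fixed local gains loses stability in large networks. Growing sensitivity peaks in strings of identical agents are established in [9], and the authors of [10] show that common unstable dynamics preclude internal stability under purely diffusive coupling. These results concern prescribed control structures. Limitations that hold for all linear time-invariant controllers are classical for a fixed plant. They include the gain margin imposed by unstable poles and zeros [11] and multivariable interpolation bounds [12]. The sensitivity of ill-conditioned plants to diagonal uncertainty is also well known [13]. We are not aware of a result that gives the optimal margin in terms of the network size, the heterogeneity and the dwell time.

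In this paper, we obtain such a result for a family of second-order agents that satisfy the assumptions of [3]. The sensor gain errors are time-varying, and the controllers are linear and time-invariant between switches. For a fixed dwell time, the worst-case margin over connected undirected unit-weight graphs with $n$ agents behaves as follows as $n\to\infty$.

| | Fixed topology | Switching topologies |
|---|---|---|
| Identical agents | $\Theta(1)$ | $\Theta(1/\log n)$ |
| Heterogeneous agents | $n^{-3\omega+o(1)}$, with $0<\omega<1$ | $n^{-3+o(1)}$ |

The main contribution is the last entry, which is the combination introduced in [3]. An elementary small-gain estimate gives a margin of order $n^{-3}$. We show that no linear redesign of the above type, even a centralized one, improves it by a power of $n$, however short the interval of zeros and however long the fixed dwell time. We also find the second-order term of the exponent, and we show that the exponent changes from $3$ to $3\omega$ when the dwell time passes the scale $\log n$. The proof combines the interpolation constraints behind [11,12] with converse Lyapunov norms for dwell-time switching, as in [14]. The new step reduces an arbitrary switched multivariable controller to one scalar transfer function whose impulse response must almost vanish after one dwell time.

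Sections 2 and 3 describe the network and define the margin. Section 4 proves the main theorem. Section 5 treats identical agents and fixed topologies, Section 6 evaluates the constants in examples, and Section 7 concludes.

## 2 Network Model

A leader-follower graph $\overline G$ has a leader $\nu_0$, followers $\nu_1,\dots,\nu_n$, and weights $a_{ij}\ge0$ with $a_{ii}=0$. Here $a_{ij}>0$ means that $\nu_i$ receives information from $\nu_j$. The grounded Laplacian $L\in\mathbb R^{n\times n}$ has entries $l_{ii}=\sum_{j=0}^na_{ij}$ and $l_{ij}=-a_{ij}$ for $i\ne j$. We write $D=\operatorname{diag}(l_{ii})$.

The graph is *connected* if it has a directed spanning tree rooted at $\nu_0$. In that case $-L$ is Hurwitz [3, Lemma 2]. The graph is *simple* if all weights are $0$ or $1$ and $a_{ij}=a_{ji}$ for $i,j\ge1$.

For a finite set $\{\overline G_k\}_{k\in\Gamma}$ of connected graphs, $h$ denotes any number with
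$$h\ge\max_{k\in\Gamma}\|L_k^{-1}D_k\|_\infty .$$
The right-hand side is the largest expected time for a random walk to reach the leader, so $h\ge1$. For simple graphs we can take $h=n^3$. Indeed, the degrees are at most $n$, and $(L^{-1})_{ij}$ lies between $0$ and the effective resistance from $\nu_j$ to $\nu_0$, which is at most $n$.

For a vector $y$, the absolute value $|y|$ and inequalities are understood entrywise. For a strictly proper rational $T$ with impulse response $\check T$, we write $\|T\|_\beta=\int_0^\infty e^{\beta t}|\check T(t)|\,dt$. The letter $c$ denotes positive constants that depend only on the quantities $Z$ and $\tau_0$ introduced below and may change from line to line.

## 3 Problem Formulation

### 3.1 Agent Dynamics

Fix an interval $Z=[z_-,z_+]$ with $1<z_-\le z_+$. The agents are
$$\dot x_i=Ax_i+Bu_i,\quad y_i=C_ix_i,\qquad A=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C_i=\begin{bmatrix}-z_i&1\end{bmatrix}, \tag{1}$$
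where $z_i\in Z$. Their transfer functions are $P_i(s)=(s-z_i)/(s^2-1)$. The group exosystem is $\dot x_0=Ax_0$, $y_0=C_0x_0$, with $C_0=[1\ \ 0]$. The tracking errors are $e_i=y_i-y_0$.

Since $C_i=C_0(A-z_iI)$, the state $\overline x_i=x_i-(A-z_iI)^{-1}x_0$ satisfies
$$\dot{\overline x}_i=A\overline x_i+Bu_i,\qquad e_i=C_i\overline x_i .$$
These agents are controllable, observable and right-invertible, and no $z_i$ is an eigenvalue of $A$. They therefore form an instance of Case II of [3], without individual offsets.

When $z_-<z_+$, we measure the heterogeneity by two constants:
$$\gamma=\operatorname{arccosh}\frac{z_++z_--2}{z_+-z_-},\qquad 
\omega=\frac{\int_0^1[(z_-^2-x^2)(z_+^2-x^2)]^{-1/2}dx}{\int_0^{z_-}[(z_-^2-x^2)(z_+^2-x^2)]^{-1/2}dx}. \tag{2}$$
Note that $0<\omega<1$ and that $\omega\to0$ as $z_+\downarrow z_-$.

### 3.2 Control Architecture

The only measurement of agent $\nu_i$ is
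$$\zeta_i=(1+\delta_i(t))\sum_{j=0}^na_{ij}(t)(y_i-y_j),$$
where $\delta_i$ is an unknown sensor gain error. In vector form, $\zeta=(I+\Delta)L_\sigma e$, where $\Delta=\operatorname{diag}(\delta_i)$ and $\sigma(t)\in\Gamma$ is the index of the active graph. We consider all controllers
$$\dot\xi=A^c_\sigma\xi+B^c_\sigma\zeta,\qquad u=C^c_\sigma\xi+D^c_\sigma\zeta \tag{3}$$
of finite order. No structure is imposed on the matrices, and they may depend on all agents and all graphs. In particular, (3) includes the controllers of [3], in which the exchanged estimates enter through $L_\sigma$.

### 3.3 Switching Topologies

Unless stated otherwise, all graphs are connected. A pair $(\sigma,\Delta)$ is *admissible* if it satisfies the following two assumptions.

**Assumption 1.** The signal $\sigma:[0,\infty)\to\Gamma$ is right continuous and piecewise constant. Each of its intervals of constancy has length at least $\tau_d$, where $\tau_d\ge\tau_0$ and $\tau_0>0$ is fixed.

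**Assumption 2.** The errors $\delta_i$ are piecewise constant and satisfy $|\delta_i(t)|\le\delta<1$. No dwell time is imposed on them.

The number $N_\sigma(t',t)$ of switches in $(t',t]$ thus satisfies
$$N_\sigma(t',t)\le1+(t-t')/\tau_d. \tag{4}$$

### 3.4 Control Objective

Let $X=(\overline x_1,\dots,\overline x_n,\xi)$. A controller *tolerates* $\delta$ if the closed loop is uniformly exponentially stable. That is, there are $M,\lambda>0$ such that
$$\|X(t)\|\le Me^{-\lambda(t-t')}\|X(t')\|$$
for all $t\ge t'\ge0$ and all admissible $(\sigma,\Delta)$. Then $e_i(t)\to0$ for every motion of the exosystem. The *margin* of a network is the supremum of the values of $\delta$ tolerated by some controller (3).

We denote by $\mu_n(Z,\tau_d)$ the infimum of the margin over all sets of connected simple graphs with $n$ followers and all $z_1,\dots,z_n\in Z$. We denote by $\mu_n^{\rm fix}(Z)$ the same infimum over sets that consist of one graph. Our objective is to determine both quantities. Throughout, we write
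$$\ell=(\log n)/\tau_d .$$

## 4 Gain Margin of Coordinated Output Regulation

We first design a distributed controller and bound its margin from below. We then construct two graphs on which no controller (3) does substantially better.

### 4.1 Distributed Controller Design

Let $T_i$ be real rational, stable and strictly proper, with $T_i(1)=1$ and $T_i(z_i)=0$. By the standard interpolation conditions [15], $K_i=T_i/(P_i(1-T_i))$ is proper and internally stabilizes $P_i$. We use a minimal realization of $K_i$ in the controller
$$\varepsilon\dot v_i=\zeta_i-\sum_{j=0}^na_{ij}(t)(v_i-v_j),\qquad u_i=-K_i(s)v_i, \tag{5}$$
where $v_0=0$ and $\varepsilon>0$. This controller has the information structure of [3], with the scalar $v_i$ as the exchanged estimate.

Let $\chi$ collect the states $\overline x_i$ and the states of the $K_i$. Then
$$\dot\chi=\mathcal M\chi+\mathcal N(v-e),\qquad e=\mathcal H\chi,\qquad v-e=L_\sigma^{-1}\Delta L_\sigma e-\varepsilon L_\sigma^{-1}\dot v, \tag{6}$$
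where $\mathcal M$ is Hurwitz and $\mathcal He^{\mathcal Mt}\mathcal N=-\operatorname{diag}(\check T_i(t))$. Setting $\varepsilon=0$ gives
$$\dot\chi=(\mathcal M+\mathcal NL_\sigma^{-1}\Delta L_\sigma\mathcal H)\chi. \tag{7}$$

The next two lemmas hold for weighted directed graphs. In their proofs, $c'$ denotes constants independent of $\varepsilon$, $\sigma$ and $\Delta$. The dwell time enters only through the shift-invariant bound (4), so we take the initial time to be zero.

**Lemma 1.** *If (7) is uniformly exponentially stable over all admissible $(\sigma,\Delta)$, then (5) tolerates $\delta$ for all sufficiently small $\varepsilon$.*

*Proof.* Let $\Psi$ be the transition matrix of (7), with $\|\Psi(t,t')\|\le c'e^{-2\lambda(t-t')}$. Write $\|w\|_{[t]}=\sup_{0\le t'\le t}e^{\lambda t'}\|w(t')\|$.

Each $-L_k$ is Hurwitz. By (4), the transition matrix of $\varepsilon\dot v=-L_\sigma v$ is therefore bounded by $c'e^{-(t-t')/(c'\varepsilon)}$ for small $\varepsilon$. Since $\varepsilon\dot v=-L_\sigma v+(I+\Delta)L_\sigma e$, we obtain
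$$\|v\|_{[t]}\le c'(\|v(0)\|+\|\chi\|_{[t]}).$$

By (6),
$$\chi(t)=\Psi(t,0)\chi(0)-\varepsilon\int_0^t\Theta(t')\dot v(t')\,dt',\qquad \Theta(t')=\Psi(t,t')\mathcal NL_{\sigma(t')}^{-1}.$$
The function $\Theta$ is absolutely continuous between the switches of $\sigma$. Its values, its derivative and its jumps are all bounded by $c'e^{-2\lambda(t-t')}$. Integrating by parts and summing the jumps with (4) gives
$$\|\chi\|_{[t]}\le c'\|\chi(0)\|+c'\varepsilon\|v\|_{[t]} .$$
For small $\varepsilon$, the two inequalities yield $\|\chi\|_{[t]}+\|v\|_{[t]}\le c'(\|\chi(0)\|+\|v(0)\|)$ for all $t$. ∎

**Lemma 2.** *Let $\beta\ge0$, and suppose that there is only one graph or that $\beta\tau_d>\log(2h)$. Let $T$ be real rational and strictly proper, with $T(1)=1$ and all poles in $\operatorname{Re}s<-\beta$. There is a constant $c_0$, depending only on $Z$, such that some controller (5) tolerates $\delta$ whenever*
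$$\delta\Big(\|T\|_\beta+c_0(1+\beta)h\max_Z|T|\Big)<1. \tag{8}$$

*Proof.* Let $U(s)=(s-1)/(s+2\beta+1)^2$ and choose
$$T_i=T-\frac{T(z_i)}{U(z_i)}U .$$
Then $T_i(1)=1$ and $T_i(z_i)=0$. Define
$$\Lambda(t)=|\check T(t)|+2h\max_Z|T/U|\;|\check U(t)| .$$
We have $\|U\|_\beta\le3/(1+\beta)$, and $1/|U|\le c(1+\beta)^2$ on $Z$. For a suitable $c_0$, condition (8) therefore implies
$$\vartheta:=\delta\int_0^\infty e^{\beta t}\Lambda(t)\,dt<1.$$
If $\beta=0$, we increase $\beta$ slightly, keeping $\Lambda$ fixed and $\vartheta<1$.

The norms $\|y\|_{(k)}=\|D_k^{-1}L_ky\|_\infty$ satisfy
$$\|L_k^{-1}\Delta L_ky\|_{(k)}\le\delta\|y\|_{(k)},\qquad \tfrac12\|y\|_{(k)}\le\|y\|_\infty\le h\|y\|_{(k)} .$$
Choose $\lambda\in(0,\beta]$ smaller than the decay rate of $\mathcal M$. If there are several graphs, we also require $\lambda\le\beta-\log(2h)/\tau_d$. Along (7), the function $Y(t)=\|e(t)\|_{(\sigma(t))}$ satisfies
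$$Y(t)\le c'e^{-\lambda t}\|\chi(0)\|+\delta\int_0^t(2h)^{N_\sigma(t',t)}\Lambda(t-t')Y(t')\,dt' . \tag{9}$$
Here the common part $\check T$ acts as a scalar, so it incurs the factor $2h$ only if the graph has changed.

Define
$$w(t)=\sup_{0\le r\le t}e^{-\lambda r-\beta(t-r)}(2h)^{N_\sigma(r,t)} .$$
By (4), $e^{-\lambda t}\le w(t)\le2he^{-\lambda t}$. By definition, $(2h)^{N_\sigma(t',t)}w(t')\le e^{\beta(t-t')}w(t)$. Dividing (9) by $w(t)$ and taking suprema over bounded intervals gives
$$Y(t)\le c'\|\chi(0)\|\,w(t)/(1-\vartheta).$$
Thus $e$ decays exponentially, uniformly in $(\sigma,\Delta)$. So does $\chi$, because $\mathcal M$ is Hurwitz. Lemma 1 now applies. ∎

### 4.2 A Pair of Graphs

Let $q=\lfloor n/6\rfloor$. Take four groups $S^{++},S^{+-},S^{-+},S^{--}$ of $q$ agents each, and call their union the *core*. Define
$$S_1^\pm=S^{\pm+}\cup S^{\pm-},\qquad S_2^\pm=S^{+\pm}\cup S^{-\pm}.$$
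Another $2q$ agents form two paths of $q$ agents each, labeled $+$ and $-$, whose first agents are adjacent to the leader. The remaining agents are adjacent to the leader only.

In the graph $\overline G_k$, $k=1,2$, the set $S_k^+$ forms a clique together with the last agent of path $+$. Likewise, $S_k^-$ forms a clique together with the last agent of path $-$. There are no other edges. Both graphs are connected and simple, and a switch exchanges half of the core agents of the two cliques.

Choose $m\le q$ distinct points $z^{(1)},\dots,z^{(m)}\in Z$ and integers $q_j\ge\lfloor q/m\rfloor$ with sum $q$. In each of the four groups, give $q_j$ agents the zero $z^{(j)}$. The zeros outside the core are arbitrary points of $Z$. Put
$$\eta=m/q^3 .$$

**Lemma 3.** *There are nonzero vectors $g_1,g_2$ and vectors $\psi_{kj}$, supported on agents with zero $z^{(j)}$, such that for $\{k,l\}=\{1,2\}$ and $j=1,\dots,m$,*
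$$|L_k^{-1}\psi_{kj}-g_k|\le\eta|g_k|,\qquad |L_l^{-1}\psi_{kj}|\le\eta|g_l| . \tag{10}$$

*Proof.* Let $\psi$ be supported on the core, with sum $\Sigma^\pm$ over $S_k^\pm$. Multiplication by $L_k$ verifies that $L_k^{-1}\psi$ has the following entries:

- $r\Sigma^\pm$ at the $r$th agent of path $\pm$;
- $q\Sigma^\pm+(\Sigma^\pm+\psi_i)/(2q+1)$ at $i\in S_k^\pm$;
- zero at the remaining agents.

Let $g_k$ equal $\pm r$ at the $r$th agent of path $\pm$, equal $\pm(q+1/(2q+1))$ on $S_k^\pm$, and vanish elsewhere. Let $\psi_{kj}$ equal $\pm1/(2q_j)$ at the agents of $S_k^\pm$ with zero $z^{(j)}$, and vanish elsewhere. Its sums over $S_k^\pm$ are $\pm1$, and its sums over $S_l^\pm$ are zero. Hence
$$L_k^{-1}\psi_{kj}-g_k=L_l^{-1}\psi_{kj}=\psi_{kj}/(2q+1).$$
Since $q_j\ge q/(2m)$, the entries of this vector are at most $m/q^2$ in modulus. It is supported on the core, where $|g_1|$ and $|g_2|$ are at least $q$. ∎

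### 4.3 Controller-independent Identities

Suppose that a controller (3) tolerates $\delta>0$ on $\{\overline G_1,\overline G_2\}$. For constant $\sigma=k$ and constant $\Delta$, the closed-loop matrix has the form
$$\mathcal A_k(\Delta)=\mathcal A_k^o+\mathcal B_k(I+\Delta)L_k\mathcal C,$$
where $e=\mathcal CX$ and $\mathcal A_k^o$ describes the dynamics with $\zeta=0$. We write $R_k(s;\Delta)=(sI-\mathcal A_k(\Delta))^{-1}$ and omit the argument $\Delta$ when it is zero.

Following the usual converse Lyapunov construction [14], let $\|X\|_k$ be the supremum of $\|X(t)\|$ over all $t\ge0$ and all admissible pairs with $\sigma(0)=k$, where $X(0)=X$. This is a norm. Let $\Phi_k(t)$ be the transition matrix on $[0,t]$ for $\sigma\equiv k$ and any admissible $\Delta$. Concatenating signals shows that
$$\|\Phi_k(t)X\|_k\le\|X\|_k\quad(t\ge0),\qquad \|\Phi_k(t)X\|_l\le\|X\|_k\quad(t\ge\tau_d). \tag{11}$$
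The resolvent is the Laplace transform of $e^{t\mathcal A_k(\Delta)}$. Hence $\|R_k(s;\Delta)\|_k\le1/s$ for real $s>0$.

We use two linear maps. For $y\in\mathbb R^n$, let $Vy$ be the state with $\xi=0$ and $\overline x_i=y_i[1\ \ 1]^{\rm T}/(1-z_i)$. Let $QX\in\mathbb R^n$ be the vector of the first components of the $\overline x_i$. By (1),
$$\mathcal A_k^oV=V,\quad \mathcal CV=I,\quad QV=\operatorname{diag}\Big(\frac1{1-z_i}\Big),\quad Q\mathcal A_k=\operatorname{diag}(z_i)Q+\mathcal C . \tag{12}$$

**Lemma 4.** *(i) If $\psi$ is supported on agents with the same zero $z$, then $\psi^{\rm T}\mathcal CR_k(z)=-\psi^{\rm T}Q$ for $k=1,2$.*

*(ii) If $E$ is diagonal with entries $\pm1$, then*
$$VL_k^{-1}EL_k\mathcal CR_k(1)=\frac{1-\delta^2}{2\delta}\big(R_k(1;-\delta E)-R_k(1;\delta E)\big). \tag{13}$$
*In particular, this matrix has induced norm at most $1/\delta$ with respect to $\|\cdot\|_k$.*

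*Proof.* By (12), $\psi^{\rm T}Q(\mathcal A_k-zI)=\psi^{\rm T}\mathcal C$, which gives (i).

Also by (12), $(\mathcal A_k(\Delta)-I)V=\mathcal B_k(I+\Delta)L_k$. Hence $R_k(1;\Delta)\mathcal B_k=-VL_k^{-1}(I+\Delta)^{-1}$, and
$$R_k(1;\Delta)-R_k(1)=R_k(1;\Delta)\mathcal B_k\Delta L_k\mathcal CR_k(1)=-VL_k^{-1}(I+\Delta)^{-1}\Delta L_k\mathcal CR_k(1).$$
Subtracting the cases $\Delta=-\delta E$ and $\Delta=\delta E$ gives (13). Each resolvent on the right of (13) has norm at most one. ∎

### 4.4 Reduction to a Scalar Function

Lemma 2 starts from one function $T$ that equals $1$ at the unstable pole and is small at all the zeros. We now show that every controller produces such a function.

**Lemma 5.** *Suppose that a controller (3) tolerates $\delta>0$ on $\{\overline G_1,\overline G_2\}$. Then there is a continuous $f:[0,\infty)\to\mathbb R$ such that*
$$T(s)=1-(s-1)f(0)+(s-1)(s-z^{(1)})\int_0^\infty e^{-st}f(t)\,dt \tag{14}$$
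*and $f$ have the following properties:*

*(a) $|T(z^{(j)})|\le2z_+\eta/\delta$ for $j=1,\dots,m$;*

*(b) $|f(t)|\le2/\delta$ for $t\ge0$;*

*(c) $|f(t)|\le4\eta/\delta$ for $t\ge\tau_d$.*

*If the controller tolerates $\delta$ only on the fixed graph $\overline G_1$, the conclusion holds with (c) omitted.*

*Proof.* Define
$$\alpha_k=\max\big\{|g_k|^{\rm T}|L_k\mathcal CR_k(1)X|:\ \|X\|_k\le1\big\}.$$
This number is positive because $L_k\mathcal CR_k(1)$ is onto. For $z\in Z$ we have $R_k(z)=R_k(1)(I+(1-z)R_k(z))$, and the second factor has norm at most $2$. Therefore
$$|g_k|^{\rm T}|L_k\mathcal CR_k(z)X|\le2\alpha_k\|X\|_k,\qquad z\in Z. \tag{15}$$
Lemma 3 is symmetric in the two graphs, so we may assume that $\alpha_1\ge\alpha_2$.

Let $X^\circ$ attain $\alpha_1$. Choose the signs in $E$ so that $g_1^{\rm T}EL_1\mathcal CR_1(1)X^\circ=\alpha_1$, and put
$$y_*=\alpha_1^{-1}L_1^{-1}EL_1\mathcal CR_1(1)X^\circ,\qquad X_*=Vy_* .$$
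By this choice and Lemma 4(ii),
$$g_1^{\rm T}L_1y_*=|g_1|^{\rm T}|L_1y_*|=1,\qquad \|X_*\|_1\le\frac1{\alpha_1\delta}. \tag{16}$$

Define
$$f(t)=g_1^{\rm T}L_1\mathcal CR_1(z^{(1)})e^{t\mathcal A_1}X_* .$$
Property (b) follows from (11), (15) and (16). The identity $R_1(s)=R_1(z^{(1)})+(z^{(1)}-s)R_1(z^{(1)})R_1(s)$ shows that (14) equals
$$T(s)=1-(s-1)g_1^{\rm T}L_1\mathcal CR_1(s)X_* .$$

To prove (a), let $z=z^{(j)}$. Since $L_1$ is symmetric, (10) gives $\psi_{1j}^{\rm T}=(g_1+d_j)^{\rm T}L_1$ with $|d_j|\le\eta|g_1|$. Lemma 4(i) and (12) yield
$$(z-1)\psi_{1j}^{\rm T}\mathcal CR_1(z)X_*=(1-z)\psi_{1j}^{\rm T}QX_*=\psi_{1j}^{\rm T}y_*=1+d_j^{\rm T}L_1y_* . \tag{17}$$
Hence
$$T(z)=-d_j^{\rm T}L_1y_*+(z-1)d_j^{\rm T}L_1\mathcal CR_1(z)X_*.$$
By (15) and (16), $|T(z)|\le\eta+2(z-1)\eta/\delta$, which proves (a). The second graph has not been needed for (a) and (b).

To prove (c), let $t\ge\tau_d$. Apply Lemma 4(i) with $k=2$, followed by the second inequality in (10), and then (15), (11) and (16). For every admissible $\Delta$, this gives
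$$|\psi_{11}^{\rm T}Q\Phi_1(t)X_*|\le2\eta\alpha_2\|\Phi_1(t)X_*\|_2\le\frac{2\eta\alpha_2}{\alpha_1\delta}\le\frac{2\eta}\delta . \tag{18}$$
On the other hand, Lemma 4(i) with $k=1$ gives
$$-\psi_{11}^{\rm T}Qe^{t\mathcal A_1}X_*=f(t)+d_1^{\rm T}L_1\mathcal CR_1(z^{(1)})e^{t\mathcal A_1}X_* .$$
The last term is at most $2\eta/\delta$ in modulus. Together with (18), this proves (c). ∎

For the rest of this section, let $z_-<z_+$. Let $\varphi$ be the conformal map from the complement of $Z$ onto the exterior of the unit disk that fixes infinity. The set $\mathcal E_\rho=Z\cup\{|\varphi|\le\rho\}$ is a filled ellipse with foci $z_\pm$, on which $|s|\le c\rho$. We have $\log|\varphi(1)|=\gamma$. We use two classical facts.

*Chebyshev interpolation* [16, Theorems 8.2 and 15.2]. Let $z^{(1)},\dots,z^{(m)}$, $m\ge2$, be the Chebyshev extreme points of $Z$. If $F$ is analytic on $\mathcal E_\rho$, then
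$$\max_Z|F|\le\Big(1+\frac2\pi\log m\Big)\max_j|F(z^{(j)})|+\frac{4\rho^{1-m}}{\rho-1}\max_{\mathcal E_\rho}|F| . \tag{19}$$

*Two-constants theorem* [17, Section 4.3]. Let $\Omega$ be an open ellipse or half-plane that contains $Z$ and $1$. Let $\omega_\Omega$ be the harmonic measure of $Z$ in $\Omega\setminus Z$ at the point $1$. If $F$ is bounded and analytic on $\Omega$, then
$$|F(1)|\le\big(\max_Z|F|\big)^{\omega_\Omega}\big(\sup_\Omega|F|\big)^{1-\omega_\Omega}. \tag{20}$$
For the interior of $\mathcal E_\rho$ we have $\omega_\Omega=1-\gamma/\log\rho$. For the right half-plane, the Schwarz–Christoffel map of a quadrant onto a rectangle gives $\omega_\Omega=\omega$, as defined in (2).

**Lemma 6.** *Let $n$ be large, let $m=1+\lceil3\gamma^{-1}\log n\rceil$, and let the $z^{(j)}$ be the Chebyshev extreme points of $Z$. Then properties (a) and (b) imply*
$$\max_Z|T|\le c\,\overline\eta/\delta,\qquad \overline\eta:=n^{-3}\log^2n .$$

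*Proof.* Take $\rho=e^\gamma$. The ellipse $\mathcal E_\rho$ lies in $\operatorname{Re}s\ge1$, so $|T|\le c/\delta$ on it by (b). Moreover, $\rho^{1-m}\le n^{-3}$ and $\eta\le cn^{-3}\log n$. The claim follows from (a) and (19). ∎

### 4.5 Main Results

**Theorem 1.** *Consider the agents (1) with fixed $1<z_-<z_+$, under Assumptions 1 and 2. Let $\tau_0\le\tau_d=o(\log n)$ and $\ell=(\log n)/\tau_d$. Then, as $n\to\infty$,*
$$\mu_n(Z,\tau_d)=n^{-3+(3\gamma+o(1))/\log\ell}. \tag{21}$$
*In particular, $\mu_n(Z,\tau_d)=n^{-3+(3\gamma+o(1))/\log\log n}$ for every fixed dwell time. The lower bound is attained by distributed controllers (5). The upper bound holds for all controllers (3) on the two graphs of Section 4.2.*

*Proof.* Note that $\ell\to\infty$ and $\log\ell=O(\log\log n)$. Terms of size $O(\log\log n)$ are therefore $o(\log n/\log\ell)$.

*Lower bound.* Take $h=n^3$, $\beta=4\ell$ and $b=2\beta+1$. Then $\beta\tau_d>\log(2h)$ for $n\ge3$. Let $r_1,\dots,r_N$ be the zeros of the Chebyshev polynomial of degree $N$ for $Z$, and define
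$$T(s)=\frac{1+b}{s+b}\prod_{j=1}^N\frac{(1+b)(s-r_j)}{(1-r_j)(s+b)} . \tag{22}$$
Then $T(1)=1$ and $\max_Z|T|\le1/\cosh(\gamma N)\le2e^{-\gamma N}$.

The first factor in (22) has $\|\cdot\|_\beta$-norm $2$. Multiplication by $(s-r_j)/(s+b)=1-(b+r_j)/(s+b)$ increases this norm by a factor of at most $1+(b+r_j)/(1+\beta)\le c$. Hence, for some $c_1\ge1$ depending only on $Z$,
$$\|T\|_\beta\le2\big(c_1(1+\beta)\big)^N . \tag{23}$$

Choose
$$N=\Big\lfloor\frac{3\log n}{\gamma+\log(c_1(1+\beta))}\Big\rfloor=(3+o(1))\frac{\log n}{\log\ell}.$$
Then $\|T\|_\beta\le2n^3e^{-\gamma N}$. Lemma 2 gives $1/\mu_n\le c(1+\beta)n^3e^{-\gamma N}$, which is the lower bound in (21).

*Upper bound.* Choose the zeros as in Lemma 6, and suppose that a controller tolerates $\delta>0$ on $\{\overline G_1,\overline G_2\}$. Let $T$ now be the function of Lemma 5. Define $\widetilde T$ by restricting the integral in (14) to $[0,\tau_d]$. Then $\widetilde T$ is entire and $\widetilde T(1)=1$.

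By (c) and Lemma 6, $\max_Z|\widetilde T|\le c\overline\eta/\delta$. By (b), $\max_{\mathcal E_\rho}|\widetilde T|\le c\rho^2e^{c\tau_d\rho}/\delta$ for $\rho>1$. For $\rho>e^\gamma$, put $\theta=\gamma/\log\rho$. Since $\rho^{2\theta}=e^{2\gamma}$, inequality (20) gives
$$\log\delta\le c+(1-\theta)\log\overline\eta+c\,\theta\tau_d\rho .$$
Take $\rho=\ell/\log\ell$. Then $\theta=(\gamma+o(1))/\log\ell$ and $\tau_d\rho=o(\log n)$. Therefore
$$\log\delta\le-3\log n+(3\gamma+o(1))\frac{\log n}{\log\ell},$$
where the $o(1)$ term does not depend on the controller. ∎

**Remark 1.** We have $\|L_k^{-1}\Delta L_k\|_\infty\le2h\delta$. The small-gain theorem and Lemma 1 therefore show that any choice of the $T_i$ in (5) tolerates every $\delta<1/(2n^3\max_i\|T_i\|_0)$ on connected simple graphs, for small $\varepsilon$. Theorem 1 says that this crude order $n^{-3}$ is optimal up to a factor $n^{o(1)}$. The proof of the upper bound needs only uniform boundedness of the closed loop, for errors that take the values $0$ and $\pm\delta$.

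**Remark 2.** Disconnected graphs are allowed in [3], provided that their total activation time $T^d$ and that of the connected graphs, $T^c$, satisfy $T^c\ge\kappa T^d$. The upper bound persists for every $\kappa$, because its proof has $T^d=0$. The controller (5) also remains convergent for large $\kappa$. Indeed, let $M_d$ bound the norms of its closed-loop matrices, and let $M\ge1$ and $\lambda$ be as in Section 3.4. There are at most $1+T^d/\tau_d$ maximal connected periods, so the state is amplified by at most $M^{1+T^d/\tau_d}e^{M_dT^d-\lambda T^c}$. This tends to zero if $\lambda\kappa>M_d+(\log M)/\tau_d$.

## 5 Case Studies

We next remove heterogeneity and switching one at a time. In each case the exponent $3$ disappears.

### 5.1 Case I: Identical Agents

Let $Z=\{z\}$.

**Step I: controller design.** Use (22) with $N=1$ and $r_1=z$. Then $T(z)=0$, and $\|T\|_\beta\le c(1+\beta)$ by (23). On a fixed graph, Lemma 2 with $\beta=0$ gives a margin of at least $1/c$. Under switching, Lemma 2 with $\beta=4\ell$ gives a margin of at least $1/(c(1+\ell))$.

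**Step II: a limit on the decay rate.** Suppose that a controller tolerates $\delta>0$ on $\{\overline G_1,\overline G_2\}$. We use the notation of the proof of Lemma 5, with $m=1$ and $\eta=q^{-3}$. By (12),
$$QV\mathcal CR_1(1)=\frac{Q(\mathcal A_1-zI)R_1(1)}{1-z}=\frac{Q}{z-1}+QR_1(1).$$
Combining this with (13) for $E=I$ gives
$$Q=(z-1)Q\Big[\frac{1-\delta^2}{2\delta}\big(R_1(1;-\delta I)-R_1(1;\delta I)\big)-R_1(1)\Big]. \tag{24}$$

Let $p(r)$ be the supremum of $|\psi_{11}^{\rm T}Q\Phi_1(t)X_*|$ over all $t\ge r$ and all admissible $\Delta$. The function $p$ is bounded and nonincreasing. Multiply (24) by $\psi_{11}^{\rm T}$ on the left and by $\Phi_1(t)X_*$ on the right, and write the resolvents as Laplace integrals. This gives
$$p(r)\le K\int_0^\infty e^{-t}p(r+t)\,dt,\qquad K=\frac{2(z-1)}\delta .$$
Thus $J(r)=\int_r^\infty e^{-t}p(t)\,dt$ satisfies $\dot J\ge-KJ$ almost everywhere, and $J(0)\ge p(0)/K$. It follows that
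$$p(\tau_d)\ge J(\tau_d)\ge e^{-K\tau_d}p(0)/K . \tag{25}$$

**Corollary 1.** *Consider the agents (1) with $Z=\{z\}$, $z>1$, under Assumptions 1 and 2. For all large $n$ and all $\tau_d\ge\tau_0$, we have $\mu_n^{\rm fix}(Z)\ge1/c$ and*
$$\frac1c\min\Big\{1,\frac{\tau_d}{\log n}\Big\}\le\mu_n(Z,\tau_d)\le c\min\Big\{1,\frac{\tau_d}{\log n}\Big\}.$$

*Proof.* The lower bounds are given by Step I. By (16) and (17), $p(0)\ge(1-\eta)/(z-1)$. By (18), $p(\tau_d)\le2\eta/\delta$. Hence (25) implies
$$e^{2(z-1)\tau_d/\delta}\ge\delta^2n^3/c .$$
If $\delta\ge1/n$, this gives $\delta\le c\tau_d/\log n$ for large $n$. If $\delta<1/n$, the same bound follows from $\tau_d\ge\tau_0$. Finally, $\delta<1$ by definition. ∎

### 5.2 Case II: Fixed or Very Slowly Switching Topologies

Let $z_-<z_+$.

**Step I: controller design.** We use the Green equilibrium measure of $Z$ in the right half-plane [18, Section II.5]. This is a probability measure $\pi_Z$ on $Z$ such that
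$$\int\log\Big|\frac{s+r}{s-r}\Big|\,d\pi_Z(r)$$
equals a constant $c_Z>0$ on $Z$, and equals $c_Z$ times the harmonic measure of $Z$ elsewhere in the half-plane. Its value at $s=1$ is thus $c_Z\omega$.

For each $N$, choose $r_1,\dots,r_N\in Z$ so that their empirical measures converge weakly to $\pi_Z$. Put $W_N(s)=\prod_{j=1}^N(s-r_j)/(s+r_j)$. Then
$$|W_N(1)|=e^{-(c_Z\omega+o(1))N},\qquad \max_Z|W_N|\le e^{-(c_Z-o(1))N}. \tag{26}$$
The first relation follows from weak convergence. For the second, truncate the logarithmic kernel from above. The truncated kernel is continuous on $Z\times Z$, so its empirical potentials converge uniformly on $Z$. By Dini's theorem, its potentials with respect to $\pi_Z$ increase uniformly to $c_Z$ as the truncation level grows.

Define
$$T(s)=\frac{2W_N(s)}{(s+1)W_N(1)} .$$
Let $0\le\beta\le1/2$. On the line $\operatorname{Re}s=-\beta$, each factor of $W_N$ has modulus at most $e^{3\beta}$, and its derivative has modulus at most $8$. By the Cauchy–Schwarz inequality and Plancherel's theorem, $\|T\|_\beta$ is at most a constant times the sum of the $L^2$ norms of $T$ and $T'$ on this line. Hence
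$$\|T\|_\beta\le cNe^{3\beta N}/|W_N(1)| . \tag{27}$$

**Step II: a bound for all controllers.** Choose the zeros as in Lemma 6, and suppose that a controller tolerates $\delta>0$ on the fixed graph $\overline G_1$. Let $T$ be the function of Lemma 5, and put $F(s)=4T(s)/(s+1)^2$. Then $F(1)=1$ and $\max_Z|F|\le c\overline\eta/\delta$.

Fix $\lambda\in(0,1)$. By (b), $|F|\le c/(\lambda\delta)$ on $\operatorname{Re}s>\lambda$. Let $\omega_\lambda$ be the harmonic measure in (20) for this half-plane. Then
$$\delta\le(c/\lambda)\,\overline\eta^{\,\omega_\lambda}. \tag{28}$$
The number $\omega_\lambda$ is given by (2) with $1,z_-,z_+$ all decreased by $\lambda$. Thus $\omega_\lambda\to\omega$ as $\lambda\to0$.

**Corollary 2.** *Consider the agents (1) with fixed $1<z_-<z_+$, under Assumptions 1 and 2. As $n\to\infty$,*
$$\mu_n^{\rm fix}(Z)=n^{-3\omega+o(1)} .$$
*Moreover, $\mu_n(Z,\tau_d)=n^{-3\omega+o(1)}$ if $\tau_d/\log n\to\infty$.*

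*Proof.* In Step I, take $N=\lceil3c_Z^{-1}\log n\rceil$. Take $\beta=0$ for a fixed graph and $\beta=4\ell\to0$ otherwise. By (26) and (27), both $\|T\|_\beta$ and $n^3\max_Z|T|$ are at most $n^{3\omega+o(1)}$. Lemma 2 gives the lower bounds. The upper bounds follow from $\mu_n\le\mu_n^{\rm fix}$ and (28), by letting first $n\to\infty$ and then $\lambda\to0$. ∎

## 6 Numerical Examples

The following values are obtained from the formulas above.

**Example 1.** Let $z_i=2$ for all agents. The design of Section 5.1 with $\beta=0$ is
$$T(s)=\frac{4(2-s)}{(s+1)^2},\qquad u_i=\frac{4(s+1)}{s+7}\,v_i .$$
Here $\check T(t)=4(3t-1)e^{-t}$ and $\|T\|_0=24e^{-1/3}-8<9.2$. On every fixed connected graph, of any size, this controller therefore tolerates gain errors of $10\%$ once $\varepsilon$ is small enough.

**Example 2.** Let the zeros differ by at most one percent, so that $Z=[2,\,2.02]$. Then $\omega\approx0.163$ and $\gamma\approx5.31$. The worst-case margin on fixed graphs decays with exponent $3\omega\approx0.49$. For $Z=[2,3]$ we have $\omega\approx0.295$ and $\gamma\approx1.76$, and the exponent is about $0.89$.

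Under switching with any fixed dwell time, the limiting exponent is $3$ for both intervals. The interval then affects only the correction $3\gamma/\log\log n$. This correction decays slowly, so (21) should be read as a scaling law and not as a numerical estimate for small networks.

## 7 Conclusions

This paper asked how far the exact matching of measurement weights and communication weights in coordinated output regulation can be relaxed. For a family of unstable nonminimum-phase agents on connected simple graphs, we found the worst-case margin of linear controllers against time-varying sensor gain errors. Heterogeneity alone costs a power of $n$ that vanishes with the spread of the zeros, and switching alone costs a logarithm. Together they reduce the margin to $n^{-3+o(1)}$ whenever the dwell time is bounded below and $o(\log n)$, and centralizing the controller does not help. The results leave open dwell times of exact order $\log n$ for heterogeneous agents, gain errors that obey a dwell time of their own, and controllers that are nonlinear or use a clock.
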